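# A square-root law for low-rank STAP with contaminated secondary data, and a robust shrinkage cascade that overcomes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pascal, Chitour and Quek observed that the shrinkage Fixed-Point Estimator (FPE) rejects strong clutter in Space-Time Adaptive Processing (STAP), even when the secondary data are few and contain targets. This paper studies how well this can be done without a clutter distribution. The snapshots have dimension $m$ and contain white Gaussian noise of unknown, cell-dependent power. The cell under test and $n$ secondary cells are exchangeable, and their clutter lies in an unknown subspace of dimension $r$. Another $q$ secondary cells carry arbitrary signals independent of the noise.

We first prove that the minimax SINR loss of linear filters, averaged over clutter realizations and an orthonormal steering grid, is of order $\min\{1,\ r/n+r/m+\sqrt{qr/(nm)}\}$. A projection built on the shrinkage FPE attains it. We then show that the square-root term is due to linearity. A tuning-free cascade of shrinkage FPEs, stopped according to the cell under test, removes the clutter with a normalized mean square error, capped at the noise level, of $O\big(r/n+\ell(n+q)r/(nm)\big)$, where $\ell$ is at most logarithmic in $m/r$. For $q=O(n)$, this is within a factor $O(\ell)$ of what any method can achieve with $n$ uncontaminated cells.

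## I. Introduction

The sample support of an adaptive radar is usually set by two rules. In Gaussian interference, about $2m$ secondary data keep the Signal to Interference plus Noise Ratio (SINR) within 3 dB of its optimum [2]. About $2r$ are enough for strong clutter of rank $r$ [3], and in STAP this rank is predicted by Brennan's rule [4]. Both rules concern homogeneous data, whereas real clutter is impulsive and real secondary data contain targets.

Shrinkage versions of Tyler's estimator [5] were introduced for such situations [6], [7]. Pascal, Chitour and Quek [1] proved the existence and uniqueness of the shrinkage FPE and found that the trace of its inverse is constant; see also [8], [9]. On real clutter, it performed well with fewer samples than dimensions and with targets left in the secondary data. The shrinkage parameter $\beta$ was chosen by inspection, since maximizing the likelihood only returns $\beta=0$ or $\beta=1$. The experiment leaves open how much contamination can be tolerated, how $\beta$ should depend on it, and whether another processor could do better.

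The later theory of these estimators relies on a distributional model. Random matrix methods select $\beta$ for elliptical data whose normalized scatter matrix has bounded norm [10], [11], and they can include random outliers [12]. Finite-sample bounds are available for specific classes of uncontaminated distributions [13], [14]. A subspace-based choice of $\beta$ is proposed in [15].

The closest results under weaker assumptions come from robust subspace recovery. For noiseless data satisfying general position or stability conditions, the subspace can be found when the fraction of inliers exceeds $r/m$ [16], in particular by Tyler's estimator [17], [18]. With noise, the guarantees of [19] need incoherence and an outlier fraction $O(1/r)$. Those of [20] need bounded entries and contain a term proportional to the outlier fraction. The algorithm of [21] accepts any matrix, but it discards additional columns and controls the fit to the noisy data. The method of [22] resists a stronger adversary than ours, but it needs a small-ball condition and weak noise, and its error bound does not decrease with the sample size.

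This paper changes the objective from recovering the subspace to cancelling the clutter of the cell under test. No condition on the moments, the conditioning or the incoherence of the clutter is then needed. For exchangeable low-rank clutter in white Gaussian noise, with contamination independent of the noise, we obtain two results. The first is the minimax order of the average SINR loss of linear filters, together with a choice of $\beta$ that attains it. The second is a nonlinear canceller for which a fixed fraction of contaminated cells costs at most a logarithmic factor. To our knowledge, neither result was known.

Several tools are borrowed. The comparison argument in Proposition III.1 is a matrix form of the one used for interference functions [23]. Bounding a test sample through a sum of leverage scores is a device found in [24]. Recursive reduction of the dimension was used for robust mean estimation in [25], and a two-step reduction appears in [22]. The stopping rule is a Mallows-type criterion, analyzed in the manner of Gaussian model selection [26].

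Section II sets out the model and the estimator. Section III states and proves the two theorems, and Section IV applies them to detection and to matrix denoising. Section V concludes. Four propositions are proved in the appendices.

Vectors and matrices are written in bold, $^H$ is the conjugate transpose, $\preceq$ is the Loewner order, and $\|\cdot\|$ is the Euclidean or spectral norm. The law $\mathcal{CN}(\mathbf 0,\mathbf I)$ is the standard circular Gaussian. The letter $C$ denotes absolute constants whose value may change.

## II. Background

### A. Data model

The snapshots are
$$\mathbf x_i=\mathbf c_i+\sigma_i\mathbf g_i\in\mathbb C^m,\qquad 0\le i\le N=n+q .$$
The cell under test is $\mathbf y=\mathbf x_0$. Cells $1,\dots,n$ are *clean* and the last $q$ cells are *contaminated*. The secondary data $\mathbf x_1,\dots,\mathbf x_N$ are received in an independent, uniformly random order, so these labels are hidden. A *scenario* is a law satisfying the following.

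- **(H1)** The $\mathbf g_i$ are i.i.d. $\mathcal{CN}(\mathbf 0,\mathbf I)$ and independent of the family $(\mathbf c_i,\sigma_i)_{0\le i\le N}$, and $\sigma_i>0$.
- **(H2)** The law of this family is invariant under permutations of the indices $0,\dots,n$.
- **(H3)** The vectors $\mathbf c_0,\dots,\mathbf c_n$ lie in a fixed unknown subspace $U$ of dimension at most $r$, where $r\ge1$.

This includes low-rank compound-Gaussian clutter in thermal noise, whether or not the noise shares the texture. It also includes any deterministic list of $n+1$ vectors of $U$ and noise levels, with the cell under test drawn uniformly from the list.

When (H3) is dropped, we take any subspace $U$ of dimension at most $r$ and measure the leakage by
$$a_i=\frac{\operatorname{dist}(\mathbf c_i,U)^2}{\sigma_i^2},\qquad \eta=E\min\{1,a_0/m\}.$$

### B. Performance criteria

Fix an orthonormal basis $\mathbf p_1,\dots,\mathbf p_m$ of steering vectors, such as the Fourier angle-Doppler grid. A *filter bank* consists of vectors $\mathbf w_1,\dots,\mathbf w_m$ computed from the secondary data. Its SINR loss is
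$$\mathcal L=1-\frac1m\sum_{k=1}^mE\left[\frac{|\mathbf w_k^H\mathbf p_k|^2}{\|\mathbf w_k\|^2+|\mathbf w_k^H\mathbf c_0|^2/\sigma_0^2}\right],$$
with $0/0=0$. The ratio compares the output SINR with that of the matched filter without clutter. It uses the clutter actually present in the cell, since a clutter covariance need not exist.

A *canceller* is any estimate $\hat{\mathbf c}$ of $\mathbf c_0$ computed from $\mathbf y$ and the secondary data. Its risk is
$$\mathcal R=E\min\left\{1,\frac{E_0\|\hat{\mathbf c}-\mathbf c_0\|^2}{m\sigma_0^2}\right\},$$
where $E_0$ integrates over $\mathbf g_0$ only. This is the mean square difference between the angle-Doppler map of $\mathbf y-\hat{\mathbf c}$ and the clutter-free map, in units of the noise level and capped at that level.

The canceller is *linear* if $\hat{\mathbf c}=\mathbf F\mathbf y$, with $\mathbf F$ computed from the secondary data. It then defines the bank $\mathbf w_k=(\mathbf I-\mathbf F)^H\mathbf p_k$, and
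$$\mathcal L\le\mathcal R .\tag{1}$$
Indeed, if $D_k$ is the denominator in the definition of $\mathcal L$, then
$$\frac{E_0|\mathbf p_k^H(\hat{\mathbf c}-\mathbf c_0)|^2}{\sigma_0^2}=D_k-2\operatorname{Re}(\mathbf w_k^H\mathbf p_k)+1\ge1-\frac{|\mathbf w_k^H\mathbf p_k|^2}{D_k}.$$

### C. The shrinkage FPE

Let $X$ be a sample of $N$ vectors of $\mathbb C^m$ in general position, meaning that any $\min(m,N)$ of them are linearly independent. Under (H1), this holds almost surely for all the samples used below. Put
$$T_X(\mathbf A)=\sum_{\mathbf x\in X}\frac{\mathbf x\mathbf x^H}{\mathbf x^H\mathbf A^{-1}\mathbf x}.$$
We use the following result [1, Theorem III.1 and Proposition III.1]; see [8], [9] for the condition on the sample. For $\max(0,1-N/m)<\beta<1$, the equation
$$\boldsymbol\Sigma=(1-\beta)\frac mN\,T_X(\boldsymbol\Sigma)+\beta\mathbf I$$
has a unique positive definite solution $\boldsymbol\Sigma(\beta)$, and $\operatorname{Tr}\boldsymbol\Sigma(\beta)^{-1}=m$.

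It is convenient to use the parameter $\gamma=(1-\beta)m/N$. The above range becomes $0<\gamma<1$ and $\gamma N<m$, and such a $\gamma$ is called *admissible*. Set $\mathbf S_\gamma(X)=\boldsymbol\Sigma(\beta)/\beta$ and $\boldsymbol\Omega_\gamma(X)=\mathbf S_\gamma(X)^{-1}$. Then
$$\mathbf S_\gamma=\mathbf I+\gamma T_X(\mathbf S_\gamma),\qquad \boldsymbol\Omega_\gamma\preceq\mathbf I,\qquad\operatorname{Tr}(\mathbf I-\boldsymbol\Omega_\gamma)=\gamma N.\tag{2}$$
Both matrices equal $\mathbf I$ for the empty sample. When $X$ is omitted, it is the set of secondary data.

Let $V_\gamma$ be the span of the eigenvectors of $\boldsymbol\Sigma(\beta)$ with eigenvalue larger than $4\beta$, and let $d_\gamma=\dim V_\gamma$. The eigenvalues of $\boldsymbol\Omega_\gamma$ are below $1/4$ on $V_\gamma$ and at least $1/4$ on its orthogonal complement. Hence, for every $\mathbf c$,
$$\operatorname{dist}(\mathbf c,V_\gamma)^2\le4\,\mathbf c^H\boldsymbol\Omega_\gamma\mathbf c,\qquad d_\gamma\le\tfrac43\gamma N.\tag{3}$$

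## III. Main contribution

The analysis rests on four deterministic comparisons.

**Proposition III.1.** *The following hold whenever the estimators involved are defined.*

1. *If $X'\subset X$ and $\gamma'\le\gamma$, then $\boldsymbol\Omega_\gamma(X)\preceq\boldsymbol\Omega_{\gamma'}(X')$.*
2. *If $\gamma'=\gamma/(1+\gamma)$, then $\boldsymbol\Omega_\gamma(X)\preceq(1+\gamma)\,\boldsymbol\Omega_{\gamma'}(X\cup\{\mathbf y\})$.*
3. *If $\mathbf Q$ has orthonormal columns, then $\boldsymbol\Omega_\gamma(X)\succeq\mathbf Q\,\boldsymbol\Omega_\gamma(\mathbf Q^HX)\,\mathbf Q^H$.*
4. *If $T_X(\mathbf I)\preceq\kappa\mathbf I$ and $\gamma\kappa<1$, then $\boldsymbol\Omega_\gamma(X)\succeq(1-\gamma\kappa)\mathbf I$.*

*Proof.* The map $T_X$ preserves the Loewner order and is homogeneous of degree one. For positive definite matrices, this gives
$$\mathbf A\preceq\mathbf I+\gamma T_X(\mathbf A),\quad\mathbf B\succeq\mathbf I+\gamma T_X(\mathbf B)\quad\Longrightarrow\quad\mathbf A\preceq\mathbf B.\tag{4}$$
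To see this, let $t$ be the smallest number with $\mathbf A\preceq t\mathbf B$. If $t>1$, then $\mathbf A\preceq\mathbf I+t\gamma T_X(\mathbf B)\preceq t\mathbf B-(t-1)\mathbf I$, which contradicts minimality.

For item 1, apply (4) with $\mathbf A=\mathbf S_{\gamma'}(X')$ and $\mathbf B=\mathbf S_\gamma(X)$.

For item 2, let $\mathbf S'=\mathbf S_{\gamma'}(X\cup\{\mathbf y\})$. Since $\mathbf y\mathbf y^H/(\mathbf y^H\mathbf S'^{-1}\mathbf y)\preceq\mathbf S'$ and $\gamma(1-\gamma')=\gamma'$,
$$(1-\gamma')\mathbf S'\preceq\mathbf I+\gamma'T_X(\mathbf S')=\mathbf I+\gamma T_X\big((1-\gamma')\mathbf S'\big).$$
Thus $\mathbf S'/(1+\gamma)\preceq\mathbf S_\gamma(X)$.

For item 3, let $\mathbf S=\mathbf S_\gamma(X)$ and $\mathbf A=\mathbf Q^H\mathbf S\mathbf Q$. In the formula $\mathbf x^H\mathbf S^{-1}\mathbf x=\max_{\mathbf v}(2\operatorname{Re}\mathbf v^H\mathbf x-\mathbf v^H\mathbf S\mathbf v)$, restricting $\mathbf v$ to the range of $\mathbf Q$ shows that $\mathbf S^{-1}\succeq\mathbf Q\mathbf A^{-1}\mathbf Q^H$. Multiplying the equation in (2) by $\mathbf Q^H$ and $\mathbf Q$ therefore gives $\mathbf A\preceq\mathbf I+\gamma T_{\mathbf Q^HX}(\mathbf A)$. By (4), $\mathbf A\preceq\mathbf S_\gamma(\mathbf Q^HX)$, and the claim follows.

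For item 4, apply (4) with $\mathbf A=\mathbf S_\gamma(X)$ and $\mathbf B=\mathbf I/(1-\gamma\kappa)$. ∎

We now define two cancellers. Let
$$\gamma_{\max}(m,N)=\tfrac1{32}\min\{1,m/N\}.$$

**The single projection.** Suppose that $r$ is known, as well as a number $\nu$ with $n\le\nu\le2n$. If at most half of the secondary cells are contaminated, one can take $\nu=N$. Let $\hat\gamma$ be the largest point of the grid $\{2^{-s}\gamma_{\max}(m,N):s=0,1,\dots\}$ such that
$$\gamma\,d_\gamma\le rm/\nu .\tag{5}$$
It exists by (3). The estimate $\hat{\mathbf c}$ is the orthogonal projection of $\mathbf y$ on $V_{\hat\gamma}$.

**The cascade.** Take from the secondary data consecutive batches of sizes $N_t=\lfloor2^{-t}N\rfloor$, $t\ge1$. Start from $W_0=\mathbb C^m$. Write $m_t=\dim W_t$, and let $\mathbf P_t$ be the orthogonal projector on $W_t$. As long as $m_{t-1}\ge1$:

1. project batch $t$ on $W_{t-1}$;
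2. compute its shrinkage FPE in that space, with $\gamma_t=\gamma_{\max}(m_{t-1},N_t)$;
3. let $W_t\subset W_{t-1}$ be the resulting subspace $V_{\gamma_t}$.

By (3),
$$m_t\le\min\{m_{t-1},N_t\}/24 .\tag{6}$$
So for $N\ge2$ no empty batch is ever needed, and $W_t=\{0\}$ after at most $1+\log_{24}m$ stages. We set $W_t=\{0\}$ thereafter. The cell under test then selects a stage:
$$s^2=\frac{\|\mathbf y-\mathbf P_1\mathbf y\|^2}{m},\qquad\hat t\in\arg\min_{t\ge1}\big\{\|\mathbf y-\mathbf P_t\mathbf y\|^2+32\,s^2m_t\big\},\qquad\hat{\mathbf c}=\mathbf P_{\hat t}\,\mathbf y.\tag{7}$$
The cascade uses none of $r$, $n$, $q$ or the $\sigma_i$.

**Theorem III.1 (linear filters).** *Let $1\le r\le m$, $n\ge2$, $q\ge0$, and*
$$\psi=\frac rn+\frac rm+\sqrt{\frac{qr}{nm}} .$$

*(a) For every filter bank there is a scenario, with all $\sigma_i=1$, in which $\mathcal L\ge\min\{1,\psi\}/200$.*

*(b) In every scenario, the single projection, given $r$ and $\nu\in[n,2n]$, satisfies $\mathcal L\le\mathcal R\le C\psi$.*

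*(c) In every scenario, the filters $\mathbf w_k=\boldsymbol\Sigma(\beta)^{-1}\mathbf p_k$ with*
$$1-\beta=\min\left\{\frac12,\ \frac N{2m},\ \sqrt{\frac{Nr}{nm}}\right\}\tag{8}$$
*satisfy $\mathcal L\le C\big(r/n+\sqrt{Nr/(nm)}\big)$.*

Thus the minimax loss is of order $\min\{1,\psi\}$. By (c), the unmodified estimator of [1] already attains this order when $q/N$ is bounded away from zero.

**Theorem III.2 (general cancellers).** *Let $1\le r\le m$, $n\ge2$, $q\ge0$, and*
$$\ell=\left\lceil\frac{\log\big(2+\min(m,N)/r\big)}{\log(2N/q)}\right\rceil,\qquad\bar\ell=\big\lceil\log_2\big(2+\min(m,N)/r\big)\big\rceil,$$
*with $\ell=1$ if $q=0$, so that $\ell\le\bar\ell$.*

*(a) For every canceller there is a scenario, with all $\sigma_i=1$ and no signal in the contaminated cells, in which $\mathcal R\ge\min\{1,\ r/n+r/m\}/80$.*

*(b) In every scenario, the cascade satisfies*
$$\mathcal R\le C\left(\frac rn+\ell\,\frac Nn\,\frac rm\right).\tag{9}$$

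*(c) Under (H1) and (H2) alone, for every subspace $U$ of dimension at most $r$, the cascade satisfies*
$$\mathcal R\le C\left(\frac rn+\bar\ell\,\frac Nn\,\frac rm+\bar\ell\,\eta\right).$$

For instance, let $n=q=m$. By (1) and Theorem III.1, every linear canceller has worst-case risk at least of order $\sqrt{r/m}$. The cascade has risk $O\big((r/m)\log(2m/r)\big)$. Further comments are given in Remark III.1.

*Proof of the theorems.* We first analyze one estimator, then the linear filters and the cascade, and finally the lower bounds.

### A. Properties of one shrinkage FPE

The next two propositions hold for all $m,r,N\ge1$ and $0\le n\le N$. The first shows that the clutter of the cell under test is attenuated, whatever the contaminated cells contain.

**Proposition III.2.** *Under (H1) and (H2), for every admissible $\gamma$,*
$$E\min\left\{m,\frac{\mathbf c_0^H\boldsymbol\Omega_\gamma\mathbf c_0}{\sigma_0^2}\right\}\le\frac{128\,rm}{\gamma(n+1)}+10\,E\min\{m,a_0\}.$$

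*Proof.* See Appendix A. ∎

The second shows that each contaminated cell adds at most $4\gamma$ to the bound on the dimension of $V_\gamma$.

**Proposition III.3.** *Under (H1)–(H3), there is an event $\mathcal E$ of probability at least $1-1/m$ on which*
$$d_\gamma\le r+4\gamma q\qquad\text{for all }0<\gamma\le\gamma_{\max}(m,N).$$
*For each such $\gamma$, one also has $E\,d_\gamma\le2r+4\gamma q$.*

*Proof.* See Appendix B. ∎

### B. Case of linear filters

Let $\gamma_*$ be the largest grid point satisfying $\gamma(r+4\gamma q)\le rm/\nu$. It is deterministic, and $\hat\gamma\ge\gamma_*$ on $\mathcal E$. On this event, (3), (5) and item 1 of Proposition III.1 give
$$\frac{E_0\|\hat{\mathbf c}-\mathbf c_0\|^2}{\sigma_0^2}=\frac{\operatorname{dist}(\mathbf c_0,V_{\hat\gamma})^2}{\sigma_0^2}+d_{\hat\gamma}\le\frac{4\,\mathbf c_0^H\boldsymbol\Omega_{\gamma_*}\mathbf c_0}{\sigma_0^2}+\frac{rm}{n\gamma_*}.$$
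Proposition III.2 then yields $\mathcal R\le1/m+513\,r/(n\gamma_*)$.

Either $\gamma_*=\gamma_{\max}(m,N)$, or $2\gamma_*r+16\gamma_*^2q>rm/(2n)$. In both cases,
$$\frac1{\gamma_*}\le32\left(1+\frac Nm\right)+8\sqrt{\frac{qn}{rm}} .$$
Hence $\mathcal R\le C\big(\psi+qr/(nm)\big)$. If $qr\le nm$, the last term is at most $\psi$. Otherwise $\mathcal R\le1\le\psi$. With (1), this proves Theorem III.1(b).

Now take $\mathbf F=\mathbf I-\boldsymbol\Omega_\gamma$, whose filters are proportional to $\boldsymbol\Sigma(\beta)^{-1}\mathbf p_k$. By (2),
$$\frac{E_0\|\mathbf F\mathbf y-\mathbf c_0\|^2}{\sigma_0^2}=\frac{\|\boldsymbol\Omega_\gamma\mathbf c_0\|^2}{\sigma_0^2}+\operatorname{Tr}(\mathbf F^2)\le\frac{\mathbf c_0^H\boldsymbol\Omega_\gamma\mathbf c_0}{\sigma_0^2}+\gamma N .$$
So $\mathcal R\le128\,r/(\gamma n)+\gamma N/m$. The choice (8) is $\gamma=\min\{m/(2N),\,1/2,\,\sqrt{rm/(nN)}\}$, which is admissible. It gives
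$$\mathcal R\le C\left(\frac rn+\frac{Nr}{nm}+\sqrt{\frac{Nr}{nm}}\right).$$
The middle term is absorbed as before. This proves Theorem III.1(c).

### C. Case of the cascade

Let $b_t=\|\mathbf c_0-\mathbf P_t\mathbf c_0\|^2/\sigma_0^2$. The rule (7) does as well as the best stage, up to constants.

**Proposition III.4.** *Conditionally on the secondary data and on $(\mathbf c_0,\sigma_0)$,*
$$\min\left\{m,\frac{E_0\|\hat{\mathbf c}-\mathbf c_0\|^2}{\sigma_0^2}\right\}\le136\min_{t\ge0}(b_t+m_t)+20 .$$

*Proof.* See Appendix C. ∎

Let $\delta_t=b_t-b_{t-1}=\operatorname{dist}(\mathbf P_{t-1}\mathbf c_0,W_t)^2/\sigma_0^2$ be the clutter energy lost at stage $t$. For every integer $L\ge1$,
$$\min_{t\ge0}(b_t+m_t)\le\sum_{t=1}^L\min\{\delta_t,m_{t-1}\}+m_L.\tag{10}$$
Indeed, if $\delta_t\le m_{t-1}$ for all $t\le L$, the right side equals $b_L+m_L$. Otherwise, let $t$ be the first index with $\delta_t>m_{t-1}$. The first $t$ terms then add up to $b_{t-1}+m_{t-1}$.

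*Cost of one stage.* Let $n_t$ and $q_t$ count the clean and contaminated cells of batch $t$. Let $\mathcal F_{t-1}$ be generated by the hidden ordering and by the snapshots of the first $t-1$ batches. It determines $W_{t-1}$, $n_t$ and $q_t$.

Given $\mathcal F_{t-1}$, the cell under test and batch $t$, projected on $W_{t-1}$, satisfy (H1) and (H2) in dimension $m_{t-1}$. For (H1), their noise vectors have not yet been used. For (H2), permuting cell $0$ and the clean cells of batch $t$ preserves the joint law and does not move the earlier batches. Moreover, $\mathbf P_{t-1}U$ has dimension at most $r$, and projection does not increase the leakage.

By (3) and Proposition III.2, whenever stage $t$ is run,
$$E\big[\min\{\delta_t,m_{t-1}\}\mid\mathcal F_{t-1}\big]\le\frac{512\,r\,m_{t-1}}{\gamma_t(n_t+1)}+40\,E\big[\min\{m,a_0\}\mid\mathcal F_{t-1}\big].$$
If it is not run, the left side is zero.

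We have $m_{t-1}/\gamma_t=32\max\{m_{t-1},N_t\}$. This is at most $32(m+N_1)$ for $t=1$. It equals $32N_t$ for $t\ge2$, by (6) and $N_{t-1}\le2N_t+1$. The variable $n_t$ is hypergeometric, so Vandermonde's identity gives
$$E\frac1{n_t+1}=\frac{\sum_{h\ge0}\binom{n+1}{h+1}\binom q{N_t-h}}{(n+1)\binom N{N_t}}\le\frac{N+1}{(n+1)(N_t+1)}\le\frac N{n(N_t+1)} .$$
Since $N_1+1\ge N/2$, Proposition III.4 and (10) imply
$$\mathcal R\le C\left(\frac rn+L\,\frac{Nr}{nm}+L\eta+\frac{E\,m_L}m\right).\tag{11}$$
By (6), $m_{\bar\ell}\le24^{-\bar\ell}\min(m,N)\le r$. Taking $L=\bar\ell$ proves Theorem III.2(c).

*Number of stages under (H3).* Now $\eta=0$, and it suffices to show that $E\,m_\ell\le4r$. If $N_\ell=0$, then $m_\ell=0$. Otherwise Proposition III.3, applied conditionally, gives for $t\le\ell$
$$E[m_t\mid\mathcal F_{t-1}]\le2r+\frac{q_t}{8N_t}\min\{m_{t-1},N_t\}.$$
Iterating with the ordering fixed, and then averaging over it,
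$$E\,m_\ell\le3r+\min(m,N)\;E\prod_{t=1}^\ell\frac{q_t}{8N_t}.$$
The expectation of $\prod_t(q_t/N_t)$ is the probability that $\ell$ cells, one drawn from each batch, are all contaminated. These cells form a sample without replacement, so this probability is at most $(q/N)^\ell$. The definition of $\ell$ gives $\min(m,N)\,(q/2N)^\ell\le r$. Taking $L=\ell$ in (11) proves Theorem III.2(b).

### D. Lower bounds

**Proposition III.5.** *Let $1\le r\le m$ and $n\ge2$, and consider scenarios with all $\sigma_i=1$.*

1. *For every filter bank, some scenario with no signal in the contaminated cells gives $\mathcal L\ge\frac1{40}\max\{r/m,\ \min(1,r/n)\}$. The same holds for every canceller, with $\mathcal R$ in place of $\mathcal L$.*
2. *For every filter bank, some scenario gives $\mathcal L\ge\frac1{64}\min\{1,\sqrt{qr/(nm)}\}$.*

*Proof.* See Appendix D. ∎

A maximum is at least an average, so part (a) of each theorem follows. This completes the proof of both theorems. ∎

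**Remark III.1.**

- *Origin of the square root.* Contaminated cells can imitate clutter directions that occur rarely. A linear filter must either null all the candidates in every cell or miss the true ones. The cascade uses a large subspace only in the cells that need it.
- *Tolerable contamination.* Along a sequence of problems, the minimax SINR loss vanishes if and only if $r=o(n)$, $r=o(m)$ and $qr=o(nm)$. Clean cells may be a vanishing minority. The critical fraction $r/m$ is the one found in noiseless subspace recovery [16]–[18]. Here it binds every filter bank, whatever its computational cost.
- *Cases where the cascade has exactly the minimax order.* The bounds of Theorem III.2(a) and (b) match whenever $\ell N=O(m+n)$. This holds in the under-sampled regime $N\log(2+N/r)=O(m)$, for any $q$. It also holds when $q\le n$ and $q/N\le(r/m)^\epsilon$ for a fixed $\epsilon>0$.
- *Heterogeneous scenes.* The cascade has no tuning parameter. In a deterministic scene, (9) therefore holds at once for every group of cells with low-rank clutter, on average over that group, with the other cells counted as contaminated.

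## IV. Applications

### A. STAP detection

Suppose that the cell under test contains a target on the grid:
$$\mathbf y=\mathbf c_0+\sigma_0(\mathbf g_0+\alpha\mathbf p_k).$$
We apply the canceller to this $\mathbf y$, and then the normalized matched filter to the residual:
$$\Lambda_k=m\,\frac{|\mathbf p_k^H(\mathbf y-\hat{\mathbf c})|^2}{\|\mathbf y-\hat{\mathbf c}\|^2}.$$

**Corollary IV.1.** *Consider a sequence of scenarios. Use the single projection and assume $\psi\to0$, or use the cascade and assume that the right side of (9) tends to $0$. Then, for fixed $\alpha\in\mathbb C$ and $\lambda>0$, and with $\xi\sim\mathcal{CN}(0,1)$,*
$$\frac1m\sum_{k=1}^m\Big|P(\Lambda_k>\lambda)-P\big(|\alpha+\xi|^2>\lambda\big)\Big|\to0 .$$

*Proof.* In both cases $\mathcal R\to0$ and $m\to\infty$. Draw $k$ uniformly, and put $\mathbf g=(\mathbf y-\mathbf c_0)/\sigma_0$ and $\mathbf e=(\mathbf c_0-\hat{\mathbf c})/\sigma_0$. For $\alpha=0$, Jensen's inequality gives
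$$E\min\{1,|\mathbf p_k^H\mathbf e|^2\}\le E\min\{1,\|\mathbf e\|^2/m\}\le\mathcal R .$$
Also $\|\mathbf g\|^2/m\to1$ in probability. Hence $\sqrt{\Lambda_k}-|\mathbf p_k^H\mathbf g|\to0$ in probability.

For $\alpha\ne0$, only the law of $\mathbf g$ changes, and the likelihood ratio has second moment $e^{2|\alpha|^2}$. By the Cauchy–Schwarz inequality, the convergence in probability persists. Finally, $|\mathbf p_k^H\mathbf g|$ has the continuous law of $|\alpha+\xi|$. So the events $\{\Lambda_k>\lambda\}$ and $\{|\mathbf p_k^H\mathbf g|^2>\lambda\}$ differ with vanishing probability. ∎

On all but a vanishing fraction of the grid, the false alarm probability thus tends to $e^{-\lambda}$. The detection probability tends to that of the matched filter with no clutter and known noise power.

### B. Low-rank denoising with outlying columns

When the noise level is known, the cap in the risk can be removed.

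**Corollary IV.2.** *Let $\mathbf x_i=\mathbf c_i+\sigma\mathbf g_i$, $0\le i\le N$, with deterministic $\mathbf c_i$, known $\sigma>0$ and i.i.d. standard Gaussian $\mathbf g_i$. Suppose that the $\mathbf c_i$ indexed by an unknown set $I$ of size $n+1\ge3$ span a space of dimension at most $r$, where $1\le r\le m$. Apply the cascade to each column, with the others in random order as secondary data. Let $\tilde{\mathbf c}_i$ be the projection of the result on the ball of center $\mathbf x_i$ and radius $\sigma\sqrt{2m}$. Then*
$$\sum_{i\in I}E\|\tilde{\mathbf c}_i-\mathbf c_i\|^2\le C\sigma^2\,r\,(m+\ell N).$$

*Proof.* Labelling the elements of $I$ at random as $0,\dots,n$ gives a scenario. If $\|\mathbf g_0\|^2\le2m$, the ball contains $\mathbf c_0$, and the squared error is at most $\min\{\|\hat{\mathbf c}-\mathbf c_0\|^2,8m\sigma^2\}$. Otherwise it is at most $4\sigma^2\|\mathbf g_0\|^2\le8\sigma^2(\|\mathbf g_0\|^2-m)^2/m$. Since $\|\mathbf g_0\|^2$ has mean and variance $m$, the expected squared error is at most $8\sigma^2(m\mathcal R+1)$. Multiply by $n+1$ and use (9). ∎

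For $r\le\min(m,n)$, the classical minimax order without outliers is $\sigma^2r(m+n)$. Any fixed fraction of arbitrary columns therefore costs at most a factor $O(\ell)$, with no incoherence or eigenvalue condition.

## V. Conclusion

For exchangeable low-rank clutter in white Gaussian noise, with contamination independent of the noise, the minimax average SINR loss of linear STAP is of order $\min\{1,\ r/n+r/m+\sqrt{qr/(nm)}\}$. A projection built on the shrinkage FPE attains it. When a fixed fraction of the cells is contaminated, a cascade of these estimators comes within a logarithmic factor of the uncontaminated minimax risk.

We have not determined whether the factors $\ell$ and $N/n$ in (9) are necessary outside the cases of Remark III.1. The constants are not optimized, so the theorems give rates and do not give useful numerical bounds at the dimensions of the experiment in [1]. No numerical experiments are reported. Finally, Corollary IV.1 concerns fixed thresholds and averages over the grid, and does not control relative errors at very small false alarm probabilities.

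## Appendix A. Proof of Proposition III.2

We use two standard facts about a $u\times v$ matrix $\mathbf G$ with i.i.d. $\mathcal{CN}(0,1)$ entries:
$$E\|\mathbf G\|\le\sqrt2(\sqrt u+\sqrt v),\qquad\operatorname{Var}\|\mathbf G\|\le\tfrac12 .\tag{12}$$
The first follows from the bound $\sqrt u+\sqrt v$ for real standard Gaussian matrices [27], applied to the real and imaginary parts. The second is the Gaussian Poincaré inequality for a 1-Lipschitz function [28]. Together they give $E\|\mathbf G\|^2\le5(u+v)$.

Let $\gamma'=\gamma/(1+\gamma)\ge\gamma/2$. It is admissible for $n+1$ vectors, because $\gamma n<m$. Put $\boldsymbol\Omega'=\boldsymbol\Omega_{\gamma'}(\mathbf x_0,\dots,\mathbf x_n)$. Items 1 and 2 of Proposition III.1 give
$$\boldsymbol\Omega_\gamma\preceq\boldsymbol\Omega_\gamma(\mathbf x_1,\dots,\mathbf x_n)\preceq2\,\boldsymbol\Omega'.\tag{13}$$
The contaminated cells no longer appear, and $\boldsymbol\Omega'$ is symmetric in cells $0,\dots,n$. The variables
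$$Z_i=\min\{m,\ \mathbf c_i^H\boldsymbol\Omega'\mathbf c_i/\sigma_i^2\},\qquad0\le i\le n,$$
thus have the same mean.

Let $\mathbf B=\boldsymbol\Omega'^{1/2}$, so that $\|\mathbf B\|\le1$. Let $\mathbf P$ be the orthogonal projector on $\mathbf BU$, and set
$$\mathbf z_i=\mathbf B\mathbf x_i/\|\mathbf B\mathbf x_i\|,\qquad h_i=\|\mathbf P\mathbf z_i\|^2 .$$
Multiplying the fixed-point equation on both sides by $\mathbf B$ gives $\mathbf I=\boldsymbol\Omega'+\gamma'\sum_i\mathbf z_i\mathbf z_i^H$. Since $\mathbf P$ has rank at most $r$, we obtain, with $\mathbf G=[\mathbf g_0,\dots,\mathbf g_n]$,
$$\sum_{i=0}^nh_i\le\frac{2r}\gamma,\qquad\sum_{i=0}^n\|\mathbf P\mathbf B\mathbf g_i\|^2\le r\|\mathbf G\|^2.\tag{14}$$

The matrix $(\mathbf I-\mathbf P)\mathbf B$ is a contraction that vanishes on $U$. Therefore
$$\|(\mathbf I-\mathbf P)\mathbf B\mathbf c_i\|^2\le\sigma_i^2a_i,\qquad\|(\mathbf I-\mathbf P)\mathbf B\mathbf x_i\|^2\le2\sigma_i^2(a_i+\|\mathbf g_i\|^2).$$
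If $h_i\le1/2$, then
$$\|\mathbf P\mathbf B\mathbf x_i\|^2=\frac{h_i}{1-h_i}\|(\mathbf I-\mathbf P)\mathbf B\mathbf x_i\|^2\le\sigma_i^2\big(2a_i+4h_i\|\mathbf g_i\|^2\big).$$
Writing $\mathbf P\mathbf B\mathbf c_i=\mathbf P\mathbf B\mathbf x_i-\sigma_i\mathbf P\mathbf B\mathbf g_i$, we deduce
$$\|\mathbf B\mathbf c_i\|^2/\sigma_i^2\le5a_i+8h_i\|\mathbf g_i\|^2+2\|\mathbf P\mathbf B\mathbf g_i\|^2 .$$
If $h_i>1/2$, then $Z_i\le2mh_i$. In both cases,
$$Z_i\le5\min\{m,a_i\}+16\,mh_i+4\big(\|\mathbf g_i\|^2-2m\big)_++2\|\mathbf P\mathbf B\mathbf g_i\|^2 .$$
The third term is at most $(\|\mathbf g_i\|^2-m)^2/m$, whose mean is $1$. Averaging over $i$ and using (14),
$$E\,Z_0\le5E\min\{m,a_0\}+32\zeta+1+10r+\frac{10\,rm}{n+1},\qquad\zeta=\frac{rm}{\gamma(n+1)} .$$
Since $\gamma(n+1)\le2m$, we have $1\le r\le2\zeta$. Also $rm/(n+1)\le\zeta$. Thus $E\,Z_0\le5E\min\{m,a_0\}+64\zeta$, and (13) concludes the proof. ∎

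## Appendix B. Proof of Proposition III.3

For $\gamma\le\gamma_{\max}(m,N)$, (3) gives $d_\gamma\le m/24$. The bound on $E\,d_\gamma$ therefore follows from the first statement. By (3), that statement is immediate if $m\le24r$ or $n=0$. Assume that $m>24r$ and $n\ge1$.

Let the columns of $\mathbf Q$ form an orthonormal basis of $U^\perp$, whose dimension is $m'\ge23m/24$. Let $\mathbf G=\mathbf Q^H[\mathbf g_1,\dots,\mathbf g_n]$, and let $\mathbf H$ be obtained by normalizing its columns. For the clean sample $X_c=\{\mathbf x_1,\dots,\mathbf x_n\}$, (H3) gives $T_{\mathbf Q^HX_c}(\mathbf I)=\mathbf H\mathbf H^H$. Define
$$K=\max\{1,N/m\},\qquad\mathcal E=\{\|\mathbf H\|\le4\sqrt K\}.$$

*Probability of $\mathcal E$.* Let $\mu$ be the mean norm of a column of $\mathbf G$. By (12), $\mu^2\ge m'-1/2\ge15m/16$, and $E\|\mathbf G\|\le2\sqrt{2Km}\le3\mu\sqrt K$. The norm and direction of a standard Gaussian vector are independent, so $E[\mathbf G\mid\mathbf H]=\mu\mathbf H$. Jensen's inequality gives
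$$\mu^2E\big(\|\mathbf H\|-3\sqrt K\big)_+^2\le E\big(\|\mathbf G\|-3\mu\sqrt K\big)_+^2\le\operatorname{Var}\|\mathbf G\|\le\tfrac12 .$$
By Markov's inequality, $P(\mathcal E^c)\le1/(2\mu^2)\le1/m$.

*Dimension on $\mathcal E$.* Let $\gamma\le\gamma_{\max}(m,N)=1/(32K)$. It is admissible for $\mathbf Q^HX_c$, since $\gamma n\le m/32<m'$. Items 3 and 4 of Proposition III.1, with $\kappa=16K$, give
$$\boldsymbol\Omega_\gamma(X_c)\succeq\tfrac12\mathbf Q\mathbf Q^H .$$
By item 1, the matrix $\boldsymbol\Delta=\boldsymbol\Omega_\gamma(X_c)-\boldsymbol\Omega_\gamma$ is positive semidefinite. By the trace identity in (2), its trace is exactly $\gamma q$.

Every unit vector $\mathbf v\in V_\gamma\cap U^\perp$ satisfies $\mathbf v^H\boldsymbol\Delta\mathbf v\ge\frac12-\frac14$. Summing over an orthonormal basis gives $\dim(V_\gamma\cap U^\perp)\le4\gamma q$. Hence $d_\gamma\le r+4\gamma q$. ∎

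## Appendix C. Proof of Proposition III.4

The choice of $\hat t$ is unchanged when $\mathbf y$ is rescaled, so we take $\sigma_0=1$ and drop the index $0$ from $\mathbf c_0$ and $\mathbf g_0$. There is nothing to prove if $\min_t(b_t+m_t)\ge m$. Otherwise the minimum is attained at some $t\ge1$, and $b_1\le b_t\le m$.

The variable $ms^2$ has mean $m-m_1+b_1\in[23m/24,\,2m]$ and variance $m-m_1+2b_1\le3m$. Hence
$$E_0\,s^2\le2,\qquad P(s^2<1/4)\le6/m.\tag{15}$$

By (7) and $\|\mathbf y-\mathbf P_t\mathbf y\|\le\|\mathbf y-\mathbf P_t\mathbf c\|$,
$$\|\hat{\mathbf c}-\mathbf c\|^2\le b_t+2\operatorname{Re}\mathbf g^H(\hat{\mathbf c}-\mathbf P_t\mathbf c)+32s^2(m_t-m_{\hat t}).$$
The vector $\hat{\mathbf c}-\mathbf P_t\mathbf c$ belongs to the larger of the nested spaces $W_t$ and $W_{\hat t}$. Using $2uv\le4u^2+v^2/4$, the middle term is thus at most
$$4\|\mathbf P_t\mathbf g\|^2+4\|\mathbf P_{\hat t}\mathbf g\|^2+\tfrac12\|\hat{\mathbf c}-\mathbf c\|^2+\tfrac12b_t .$$
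Rearranging,
$$\|\hat{\mathbf c}-\mathbf c\|^2\le3b_t+8\|\mathbf P_t\mathbf g\|^2+64s^2m_t+8\big(\|\mathbf P_{\hat t}\mathbf g\|^2-8s^2m_{\hat t}\big).\tag{16}$$
The last bracket is at most $Y+2m_1\mathbf 1_{\{s^2<1/4\}}$, where $Y=\max_{t'\ge1}(\|\mathbf P_{t'}\mathbf g\|^2-2m_{t'})\ge0$.

In an orthonormal basis adapted to the nested spaces, $Y$ is bounded by the maximum of a random walk with i.i.d. steps $|\xi|^2-2$, where $\xi\sim\mathcal{CN}(0,1)$. Since $E\,e^{(|\xi|^2-2)/2}=2/e<1$, the maximal inequality for nonnegative supermartingales gives $P(Y>u)\le e^{-u/2}$. So $E_0Y\le2$.

Taking expectations in (16), and using (15) and $m_1\le m/24$, we obtain
$$E_0\|\hat{\mathbf c}-\mathbf c\|^2\le3b_t+136\,m_t+20 .\qquad∎$$

## Appendix D. Proof of Proposition III.5

It suffices to bound the average of the criterion over a random choice of scenario. A zero filter has loss $1$, so we may assume that all filters have unit norm.

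**Item 1.** We use a hypercube argument of Assouad type. All clutter vectors will lie in the cube
$$\mathcal K=\Big\{\sum_k\theta_k\mathbf p_k:\ \theta_k\in[-\tfrac12,\tfrac12]\Big\}.$$
Projecting $\hat{\mathbf c}$ on $\mathcal K$ does not increase its squared error, and makes it at most $m$. We may thus ignore the cap in $\mathcal R$.

Suppose that $\mathbf p_k^H\mathbf c_0=\pm1/2$, with a fair sign that is independent of the secondary data and of the other coordinates of $\mathbf c_0$. Then index $k$ contributes at least $1/20$ to $m\mathcal R$ and to $m\mathcal L$, for the following reasons.

- The sign is observed only in real Gaussian noise of variance $1/2$. Any decision on it is wrong with probability at least $1/5$. If $\operatorname{Re}\mathbf p_k^H\hat{\mathbf c}$ has the wrong sign, the squared error is at least $1/4$.
- If $|\mathbf w_k^H\mathbf p_k|^2\le1/2$, the loss is at least $1/2$. Otherwise one of the two signs gives $|\mathbf w_k^H\mathbf c_0|^2\ge|\mathbf w_k^H\mathbf p_k|^2/4\ge1/8$, and hence a loss of at least $1/9$.

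Put no signal in the contaminated cells. First, let $\mathbf c_0,\dots,\mathbf c_n$ be i.i.d. and uniform on $\{\frac12\sum_{k\le r}\pm\mathbf p_k\}$. Both criteria are then at least $r/(20m)$.

Second, draw $r'=\min(r,n+1)$ independent uniform vertices of $\mathcal K$. Let $\mathbf c_0,\dots,\mathbf c_n$ be a random ordering of these vertices and of $n+1-r'$ zeros. Given the vertices, this is a scenario. With probability $r'/(n+1)$, the cell under test receives one of the vertices, which is then independent of the secondary data. On average, both criteria are at least $r'/(20(n+1))\ge\min(1,r/n)/40$.

**Item 2.** Let $\delta=\min\{1,\sqrt{qr/(nm)}\}$. By item 1, we may assume that $\delta>r/m$. Set
$$B=\lfloor\delta m/r\rfloor,\qquad D=Br,\qquad\theta=\min\{1,\ q/(2Bn)\}.$$
Then $\delta m/2\le D\le\delta m$ and $\theta\ge\delta/2$. Using the discrete Fourier transform in the basis $(\mathbf p_k)$, choose orthonormal vectors $\mathbf u_1,\dots,\mathbf u_D$ with $|\mathbf p_k^H\mathbf u_h|^2=1/m$ for all $k$ and $h$. Divide them into $B$ blocks of size $r$.

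For each block $b$, independently draw i.i.d. vectors $\mathbf c_0^{(b)},\dots,\mathbf c_n^{(b)}$. Each is zero with probability $1-\theta$, and otherwise equals $2\sqrt m\,\mathbf u_h$ with $h$ uniform in block $b$.

In scenario $b$, cells $0,\dots,n$ carry the vectors $\mathbf c_i^{(b)}$. The contaminated cells carry the nonzero vectors among the $\mathbf c_i^{(b')}$ with $b'\ne b$ and $1\le i\le n$, completed by zeros. If there are more than $q$ such vectors, the contaminated cells all carry zero. Hypotheses (H1)–(H3) hold. Choose $b$ uniformly.

Let $Z$ be the number of nonzero vectors $\mathbf c_i^{(b')}$ with $1\le i\le n$, over all blocks. Since $E\,Z=Bn\theta\le q/2$, we have $P(Z\le q)\ge1/2$. On this event, the secondary cells carry these $Z$ vectors and $N-Z$ zeros in random order, whatever the value of $b$. Given this event and the secondary data, $\mathbf c_0$ is therefore nonzero with probability $\theta$. It then equals $2\sqrt m\,\mathbf u_h$ with $h$ uniform on $\{1,\dots,D\}$.

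Fix $k$, and choose the phase of $\mathbf w=\mathbf w_k$ so that $\mathbf w^H\mathbf p_k\ge0$. There are two cases.

- At least $D/2$ indices satisfy $|\mathbf w^H\mathbf u_h|^2\ge1/(4m)$. Then $|\mathbf w^H\mathbf c_0|^2\ge1$ with probability at least $\theta/2$, and the conditional loss is at least $\theta/4\ge\delta/8$.
- More than $D/2$ indices fail this inequality. For each of them, $|(\mathbf p_k-\mathbf w)^H\mathbf u_h|^2\ge1/(4m)$. By Bessel's inequality, the loss is at least
$$1-|\mathbf w^H\mathbf p_k|^2\ge\tfrac12\|\mathbf p_k-\mathbf w\|^2\ge\frac D{16m}\ge\frac\delta{32}.$$

Multiplying by $P(Z\le q)$ shows that the average of $\mathcal L$ over $b$ is at least $\delta/64$. ∎
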